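# A SHORT CONVERGENCE PROOF FOR SMOOTHING IMPLICIT PROGRAMMING IN STOCHASTIC PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract** Lin, Chen and Fukushima studied a smoothing implicit programming method for stochastic programs with finitely many scenarios and $P_0$-matrix linear complementarity constraints. Their main theorem says that an accumulation point of stationary points of the smoothed problems is C-stationary if it satisfies the MPEC linear independence constraint qualification. We give a short proof that inverts no matrix, estimates no multiplier, and takes a single limit. The proof also yields Fritz John conditions without any constraint qualification. Under their boundedness and nondegeneracy assumptions, we shorten the proofs of their results on optimal solutions as well. Their stationarity theorem for the here-and-now model is false for the general penalty functions that it allows. We prove it for one-sided penalties, under a weaker constraint qualification.

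**Key words.** stochastic mathematical program with equilibrium constraints, smoothing, implicit programming, wait-and-see, here-and-now, C-stationarity, Fritz John conditions.

**1. Introduction.** A stochastic mathematical program with linear complementarity constraints and $L$ scenarios has the following lower-level wait-and-see form:

$$
\begin{array}{ll}
\text{minimize} & \sum_{\ell=1}^L p_\ell f_0(x,y_\ell)\\
\text{subject to} & g(x)\le 0,\quad h(x)=0,\\
& y_\ell\ge 0,\quad N_\ell x+M_\ell y_\ell+q_\ell\ge 0,\\
& y_\ell^T(N_\ell x+M_\ell y_\ell+q_\ell)=0,\quad \ell=1,\dots,L.
\end{array}\tag{1}
$$

Here, the $p_\ell$ are probabilities, $x\in\Re^n$ is chosen before the scenario is known, and $y_\ell$ is chosen afterwards. The functions $f_0,g,h$ are continuously differentiable. Problem (1) is a mathematical program with equilibrium constraints (MPEC).

Lin, Chen and Fukushima (2003), cited below as LCF, smooth and regularize the complementarity conditions so that the $y_\ell$ become differentiable functions of $x$. Their central result, Theorem 4 of LCF, assumes that all $M_\ell$ are $P_0$-matrices. It states that an accumulation point of stationary points of the smoothed problems is C-stationary if it satisfies the MPEC linear independence constraint qualification (MPEC-LICQ). A later treatment is Lin et al. (2009). Our references and our counterexample concern only the 2003 report.

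Results of this type have a long history, see Facchinei et al. (1999), Fukushima and Pang (1999), Scholtes (2001), Chen and Fukushima (2004), and Bouza and Still (2007). Hoheisel et al. (2013) weakened the MPEC-LICQ to a Mangasarian–Fromovitz condition for the relaxation of Scholtes. Recent versions for other methods appear in Lin and Ohtsuka (2025) and Wang and Biegler (2026).

The most economical elementary argument that we know has three stages. One first constructs multipliers for the approximate problems, which for an implicit method uses a nonsingular Jacobian. One then proves that they are bounded, by normalizing them and examining the indices according to which constraints are active in the limit. Finally, one takes a second limit and again examines which multipliers vanish.

Two observations shorten this argument. First, we allow a weight $\alpha\ge0$ on the objective. Multipliers then exist because $m$ homogeneous linear equations in $m+1$ unknowns have a nonzero solution. Second, if $F$ denotes the function complementary to $y$, the multipliers $u$ of $F$ and $v$ of $y$ satisfy the exact componentwise identity

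$$y\circ v=(F+2\mu y)\circ u,$$

where $\mu$ is the smoothing parameter. At $\mu=0$, this identity says that the multipliers of inactive constraints vanish. Thus the smoothed problems and the limit problem share one system of conditions, which is homogeneous in the multipliers and preserved under limits. The theorem follows from the compactness of the unit sphere.

The ingredients have precedents. Splitting the multiplier of a product constraint into $u$ and $v$ is standard, see Scholtes (2001). Taking limits of unit multipliers is classical, see McShane (1973). Fritz John conditions of C-type appear in Scheel and Scholtes (2000). Product forms of the limiting conditions are customary in the control of variational inequalities, see Barbu (1984) and Schiela and Wachsmuth (2013). Our contribution is the arrangement that makes the Jacobian argument, the boundedness argument, and the index analysis along the sequence unnecessary.

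*Organization of the paper:* Section 2 treats problem (1). The main theorem is proved in Subsection 2.4, which needs only the definition of the method. Section 3 treats the here-and-now model, with one proof deferred to the appendix. Section 4 concludes.

*Notation used in the paper:* We write $x[i]$ for the $i$th component of $x$, $u\circ v$ for the componentwise product, and $e$ for the vector of ones. Inequalities, maxima, minima, and reciprocals of vectors are componentwise. The principal submatrix of $M$ indexed by $\mathcal K$ is $M[\mathcal K]$, and $\nabla F$ is the transposed Jacobian of $F$.

**2. The smoothing implicit programming method for lower-level wait-and-see problems.** Stack the $y_\ell$ into a vector $y\in\Re^m$, and stack the $N_\ell$ and $q_\ell$ into $N$ and $q$. Let $M=\mathrm{diag}(M_1,\dots,M_L)$ and $\mathcal X=\{x\mid g(x)\le0,\ h(x)=0\}$. With $f$ denoting its objective, problem (1) becomes

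$$
\begin{array}{ll}
\text{minimize} & f(x,y)\\
\text{subject to} & x\in\mathcal X,\quad y\ge0,\quad F(x,y):=Nx+My+q\ge0,\quad y\circ F(x,y)=0.
\end{array}\tag{2}
$$

The block structure of $M$ plays no role in the proofs.

**2.1. Preliminaries.** This subsection serves to define the method and to treat optimal solutions.

DEFINITION 1 A square matrix is a *$P$-matrix*, a *$P_0$-matrix*, or *nondegenerate* if its principal minors are all positive, all nonnegative, or all nonzero, respectively.

A block diagonal matrix has one of these properties exactly when each block does. We need two standard facts.

(a) Let $M$ be a $P_0$-matrix and $D=\mathrm{diag}(w)$ with $w\ge0$. If $M[\mathcal K]$ is nondegenerate for $\mathcal K=\{i\mid w[i]=0\}$, in particular if $w>0$, then $M+D$ is a $P$-matrix. Indeed,

$$\det (M+D)[\mathcal S]=\sum_{\mathcal T\subseteq\mathcal S}\det M[\mathcal T]\prod_{i\in\mathcal S\setminus\mathcal T}w[i],$$

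where the empty determinant is $1$. All terms are nonnegative, and the term with $\mathcal T=\mathcal S\cap\mathcal K$ is positive.

(b) If $P$ is a $P$-matrix, then $\max_i\delta[i](P\delta)[i]>0$ for all $\delta\ne0$ (Cottle et al. 1992, Theorem 3.3.4). By compactness of the unit sphere, there is $\kappa>0$ such that

$$\max_i\ \delta[i](P\delta)[i]\ge\kappa\|\delta\|^2\quad\text{for all }\delta.\tag{3}$$

For $\mu>0$, the complementarity conditions in (2) are replaced by

$$y>0,\qquad y\circ\big(F(x,y)+\mu y\big)=\mu^2e.\tag{4}$$

LCF express this system through the function $a+b-\sqrt{a^2+b^2+2\mu^2}$, which vanishes exactly when $a,b>0$ and $ab=\mu^2$. The next lemma is known (Kanzow 1996, Chen and Fukushima 2004). We prove it for completeness.

LEMMA 1 *If $M$ is a $P_0$-matrix and $\mu>0$, then (4) has a unique solution $y(x,\mu)$ for every $x$, and $y(\cdot,\mu)$ is continuously differentiable.*

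PROOF: Let $P=M+\mu I$ and $T(y)=Py-\mu^2y^{-1}$ for $y>0$. System (4) reads $T(y)=-Nx-q$, so it suffices to show that $T$ is a diffeomorphism onto $\Re^m$. Its Jacobian is nonsingular by (a), so $T$ is a local diffeomorphism with open range. If $T(y)=T(y')$, then $\delta=y-y'$ satisfies $\delta[i](P\delta)[i]=-\mu^2\delta[i]^2/(y[i]y'[i])\le0$, and (3) gives $\delta=0$.

Finally, (3) gives $\kappa\|y\|^2\le\mu^2+\|y\|\,\|T(y)\|$. Hence, if $T(y^j)$ converges, then $y^j$ and $\mu^2(y^j)^{-1}=Py^j-T(y^j)$ are bounded, and a subsequence of $y^j$ has a positive limit. The range is therefore also closed, so it is $\Re^m$. □

**2.2. Method.** Let $M$ be a $P_0$-matrix, and let $\mu_k>0$ tend to $0$. The method SIP-I of LCF obtains $x^k$ from the problem

$$\text{minimize}\quad\theta_k(x):=f(x,y(x,\mu_k))\qquad\text{subject to}\quad x\in\mathcal X,\tag{5}$$

and sets $y^k=y(x^k,\mu_k)$. By (4), both $y^k$ and $F(x^k,y^k)+\mu_ky^k$ are positive, and their componentwise product tends to zero. Hence every accumulation point of $\{(x^k,y^k)\}$ is feasible for (2).

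**2.3. Limiting behavior of local optimal solutions.** Put $\mathcal K(x,y)=\{i\mid F(x,y)[i]=0\}$. In this subsection we use the following consequence of Assumption A2 of LCF.

**A:** For each $x\in\mathcal X$, the sequence $\{y(x,\mu_k)\}$ is bounded.

A pointwise error bound suffices. Its proof adapts the usual argument for $P$-matrices, cf. Mathias and Pang (1990).

LEMMA 2 *Let $M$ be a $P_0$-matrix and let Assumption A hold. If $(x,y)$ is feasible for (2) and $M[\mathcal K(x,y)]$ is nondegenerate, then $\|y(x,\mu_k)-y\|=O(\mu_k)$.*

PROOF: Choose $R>0$ with $y(x,\mu_k)\le Re$ for all $k$. Write $\mu=\mu_k$, $\hat y=y(x,\mu)$, $\delta=\hat y-y$, $w=F(x,y)$, and $\hat w=F(x,\hat y)+\mu\hat y>0$. Since $y\circ w=0$,

$$\delta\circ(M\delta+\mu\hat y)=\delta\circ(\hat w-w)=\mu^2e-\hat y\circ w-y\circ\hat w\le\mu^2e-\hat y\circ w.$$

Moreover, $w\circ\delta\circ\delta=w\circ\hat y\circ\hat y\le R\,w\circ\hat y$. Thus $P=M+R^{-1}\mathrm{diag}(w)$ satisfies $\delta\circ P\delta\le\mu^2e-\mu\,\delta\circ\hat y$. This matrix does not depend on $k$ and is a $P$-matrix by (a). Now (3) gives $\kappa\|\delta\|^2\le\mu^2+\mu R\|\delta\|$, so $\|\delta\|/\mu$ is bounded. □

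The next result contains Theorems 2 and 3 of LCF.

THEOREM 1 *Let $M$ be a $P_0$-matrix, let Assumption A hold, and let $(x^*,y^*)$ be an accumulation point of $\{(x^k,y^k)\}$.*

(i) *Suppose that $M[\mathcal K(x^*,y^*)]$ is nondegenerate. Suppose also that $(x^*,y^*)$ has a neighborhood $V$ such that, for all large $k$, we have $\theta_k(x^k)\le\theta_k(x)$ whenever $x\in\mathcal X$ and $(x,y)\in V$ for some $y$. Then $(x^*,y^*)$ is a local optimal solution of (2).*

(ii) *If $M$ is a $P$-matrix and each $x^k$ is a global optimal solution of (5), then $(x^*,y^*)$ is a global optimal solution of (2).*

PROOF: Let $(x,y)$ be feasible. In case (i), take it in $V$ and so close to $(x^*,y^*)$ that $\mathcal K(x,y)\subseteq\mathcal K(x^*,y^*)$. In both cases Lemma 2 gives $\theta_k(x)\to f(x,y)$. Since $f(x^k,y^k)\le\theta_k(x^k)\le\theta_k(x)$ for large $k$, we obtain $f(x^*,y^*)\le f(x,y)$. □

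**2.4. Limiting behavior of stationary points.** Assumption A is not needed here. A point $x\in\mathcal X$ is *stationary* for (5) if there are $\bar\lambda,\bar\nu$ with

$$\nabla\theta_k(x)+\nabla g(x)\bar\lambda+\nabla h(x)\bar\nu=0,\qquad\bar\lambda\ge0,\qquad\bar\lambda\circ g(x)=0.\tag{6}$$

Let $G(x,y)=y$. From now on we regard $g$ and $h$ as functions of $(x,y)$, and $\nabla$ applied to a function of $(x,y)$ refers to both variables.

DEFINITION 2 Consider a feasible point of (2). The *MPEC-LICQ* holds there if the gradients of the components of $h$ and of the active components of $g,F,G$ are linearly independent. The point is *C-stationary* if

$$\nabla f+\nabla g\,\lambda+\nabla h\,\nu-\nabla F\,u-\nabla G\,v=0$$

for some $\lambda\ge0$, $\nu$, $u$, $v$ such that $u\circ v\ge0$ and the multipliers of inactive constraints vanish. Following LCF, we call it *B-stationary* if, in addition, $u[i],v[i]\ge0$ whenever $y[i]=F[i]=0$. *Strict complementarity* means that there is no such index $i$.

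Given $(x,y)$ and $\mu\ge0$, let $S(\mu)$ be the following system in the unknowns $(\alpha,\lambda,\nu,u,v)$:

$$\alpha\nabla f+\nabla g\,\lambda+\nabla h\,\nu-\nabla F\,u-\nabla G\,v=0,\tag{7}$$

$$\alpha\ge0,\qquad\lambda\ge0,\qquad\lambda\circ g=0,\qquad u\circ v\ge0,\tag{8}$$

$$y\circ v=(F+2\mu y)\circ u.\tag{9}$$

LEMMA 3 *If $x^k$ is stationary for (5), then $S(\mu_k)$ has a solution with $(\alpha,u)\ne0$ at $(x^k,y^k)$.*

PROOF: Write $\mu=\mu_k$ and $c(x,y)=y\circ(F(x,y)+\mu y)$, and evaluate everything at $(x^k,y^k)$. The system

$$\alpha\nabla_yf=\nabla_yc\;\eta$$

consists of $m$ homogeneous linear equations in the $m+1$ unknowns $(\alpha,\eta)$. Choose a nonzero solution with $\alpha\ge0$.

The function $\alpha f-\eta^Tc$ has zero $y$-gradient at $(x^k,y^k)$. By (4), it differs from $\alpha\theta_k$ by a constant along the graph of $y(\cdot,\mu)$. The chain rule therefore shows that its $x$-gradient is $\alpha\nabla\theta_k(x^k)$. Multiplying (6) by $\alpha$ and setting $(\lambda,\nu)=\alpha(\bar\lambda,\bar\nu)$, we obtain

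$$\alpha\nabla f-\nabla c\;\eta+\nabla g\,\lambda+\nabla h\,\nu=0.$$

By the product rule, $\nabla c\;\eta=\nabla F\,u+\nabla G\,v$ with

$$u=y\circ\eta,\qquad v=(F+2\mu y)\circ\eta.$$

This gives (7) and (9). Since $y>0$ and $F+2\mu y>0$, we also have $u\circ v\ge0$ and $(\alpha,u)\ne0$. □

We can now prove Theorem 4 of LCF, together with a Fritz John statement.

THEOREM 2 *Suppose that all $M_\ell$ are $P_0$-matrices and that $x^k$ is stationary for (5) for each $k$. Let $(x^*,y^*)$ be an accumulation point of $\{(x^k,y^k)\}$. Then $S(0)$ has a nonzero solution at $(x^*,y^*)$. If the MPEC-LICQ holds there, then $(x^*,y^*)$ is C-stationary. If strict complementarity holds as well, then it is B-stationary.*

PROOF: Scale the solutions given by Lemma 3 to have norm one. Take a subsequence along which they converge and $(x^k,y^k)\to(x^*,y^*)$. By continuity, their limit is a unit vector solving $S(0)$ at the feasible point $(x^*,y^*)$.

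There, (9) reads $y^*\circ v=F\circ u$. Since $y^*\circ F=0$, both sides are zero. So the multipliers of all inactive constraints vanish.

If $\alpha=0$, then (7) is a nontrivial linear relation among the active gradients, which the MPEC-LICQ excludes. Hence $\alpha>0$, and division by $\alpha$ gives C-stationarity. Under strict complementarity, the additional requirement for B-stationarity is empty. □

The proof uses the $P_0$ property only to define $y(\cdot,\mu_k)$. It applies unchanged to any continuously differentiable $F$ and any differentiable local solution branch of (4). The MPEC-LICQ enters only to exclude nonzero solutions of $S(0)$ with $\alpha=0$, and it may be replaced by that weaker requirement.

**3. The smoothing implicit programming method for here-and-now problems.** In this model, a single $y$ serves all scenarios. With recourse variables $z_\ell\ge0$, the constraints are $g(x)\le0$, $h(x)=0$, and

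$$y\ge0,\qquad W_\ell:=N_\ell x+M_\ell y+q_\ell+z_\ell\ge0,\qquad y^TW_\ell=0,\qquad\ell=1,\dots,L.$$

The objective is $\sum_\ell p_\ell(f_0(x,y,\omega_\ell)+d^Tz_\ell)$, where $d>0$ and $f_0$ is continuously differentiable in $(x,y)$.

We absorb the $z_\ell$ into $x$ and the inequalities $-z_\ell\le0$ into $g\le0$. We put $F=\sum_\ell W_\ell$, so that now $M=\sum_\ell M_\ell$. The problem becomes

$$
\begin{array}{ll}
\text{minimize} & f(x,y)\\
\text{subject to} & x\in\mathcal X,\quad y\ge0,\quad F\ge0,\quad y\circ F=0,\\
& W_\ell\ge0,\quad\ell=1,\dots,L.
\end{array}\tag{10}
$$

This is formulation (64) of LCF. Definition 2 applies to it, with $-W_\ell\le0$ counted among the ordinary inequalities.

Let $M$ be a $P_0$-matrix, and let $\psi\ge0$ be continuously differentiable with $\psi(0)=0$. The method SIP-II is (5) with $f$ replaced by

$$f_k=f+\rho_k\sum_{\ell=1}^L\psi(-W_\ell),\qquad\text{where}\quad\mu_k\to0,\quad\rho_k\to\infty,\quad\mu_k\rho_k\to0.$$

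The following result contains Theorems 5 and 6 of LCF.

THEOREM 3 *Let $M$ be a $P_0$-matrix, let Assumption A hold, and let $\psi$ be componentwise nondecreasing. Let $(x^*,y^*)$ be an accumulation point of SIP-II that is feasible for (10). Then statements (i) and (ii) of Theorem 1 hold with (10) in place of (2).*

PROOF: Take $(x,y)$ feasible for (10), chosen as in the proof of Theorem 1, and put $\hat y=y(x,\mu_k)$. Since $W_\ell(x,y)\ge0$, Lemma 2 gives

$$0\le\rho_k\psi(-W_\ell(x,\hat y))\le\rho_k\psi(M_\ell(y-\hat y))=O(\rho_k\mu_k).$$

Hence $\theta_k(x)\to f(x,y)$. Also $f(x^k,y^k)\le\theta_k(x^k)$ because $\psi\ge0$, so the proof of Theorem 1 applies. □

Theorem 7 of LCF asserts that feasible accumulation points of stationary points are C-stationary under the MPEC-LICQ, with no further condition on $\psi$. This is false.

EXAMPLE 1 Let $L=1$ and let $x,y,z$ be scalars. Take $f=-x+z$, $g(x)=1-x$, $W_1=x+z$, and $\psi(s)=s^2$, so that $M=0$. The subproblem minimizes $-x+z+\rho_k(x+z)^2$ subject to $x\ge1$ and $z\ge0$. For $\rho_k\ge1$, the point $(x,z)=(1,0)$ is stationary, and $y^k\to0$.

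The limit $(x,y,z)=(1,0,0)$ is feasible. Its active constraints are $x\ge1$, $y\ge0$, and $z\ge0$, so the MPEC-LICQ holds. However, C-stationarity would require $-1-\lambda=0$ with $\lambda\ge0$.

In passing from (A.14) to (A.15), LCF discard the penalty derivatives of inactive constraints. This is justified if the penalty is *one-sided*, that is,

$$\nabla\psi\ge0,\qquad\nabla\psi(s)[i]=0\ \text{ whenever }s[i]<0.\tag{11}$$

Their suggested penalties $\psi(s)=\sum_i\max(s[i],0)^\sigma$, $\sigma\ge2$, have this property.

The MPEC-LICQ for (10) is also very restrictive. If $F[i]=0$ at a feasible point, then all $W_\ell[i]$ are active and $\nabla F[i]=\sum_\ell\nabla W_\ell[i]$, so the condition fails. It can therefore hold only where $y=0$. We remove this restriction by leaving out the gradients of $F$.

THEOREM 4 *Let $M$ be a $P_0$-matrix and let $\psi$ satisfy (11). Suppose that each $x^k$ is stationary for the subproblem of SIP-II, and that $(x^*,y^*)$ is an accumulation point feasible for (10). Assume that the gradients of the components of $h$ and of the active components of $g,G,W_1,\dots,W_L$ are linearly independent there. Then $(x^*,y^*)$ is C-stationary for (10). Under strict complementarity, it is B-stationary.*

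The proof is in the appendix.

**4. Conclusions.** For the wait-and-see model with $P_0$-matrices, C-stationarity under the MPEC-LICQ follows from a dimension count, the chain rule, and one limit in the system (7)–(9). The same lemma handles feasible limits in the here-and-now model when the penalty is one-sided, and Example 1 shows that some additional condition on the penalty is necessary. Under the boundedness and nondegeneracy assumptions stated above, the results on optimal solutions follow from one pointwise error bound.

**Appendix: proof of Theorem 4.** Pass to a subsequence with $(x^k,y^k)\to(x^*,y^*)$. Apply Lemma 3 with $f_k$ in place of $f$, and put $\beta_\ell=\alpha\rho_k\nabla\psi(-W_\ell)$. At $(x^k,y^k)$ we obtain $(\alpha,u)\ne0$, conditions (8) and (9), and

$$\alpha\nabla f+\nabla g\,\lambda+\nabla h\,\nu-\sum_\ell\nabla W_\ell\,\beta_\ell-\nabla F\,u-\nabla G\,v=0.\tag{A.1}$$

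By (11), we also have

$$\beta_\ell\ge0,\qquad\beta_\ell\circ\max(W_\ell,0)=0.\tag{A.2}$$

The multipliers $\beta_\ell$ and $u$ may cancel each other, so we first remove this redundancy. Let $b=\min(\beta_1,\dots,\beta_L,\max(-u,0))$, and replace each $\beta_\ell$ by $\beta_\ell-b$ and $u$ by $u+b$. Since $F=\sum_\ell W_\ell$, this preserves (A.1). It preserves (8) and (A.2), because each altered component moves toward zero without crossing it. It also preserves $(\alpha,u)\ne0$, because $b=0$ when $\alpha=0$. The new multipliers satisfy

$$\min(\beta_1,\dots,\beta_L,\max(-u,0))=0.\tag{A.3}$$

Equation (9) now holds up to the error $r=(F+2\mu_ky^k)\circ b\ge0$. If $b[i]>0$, then all $W_\ell[i]\le0$ by (A.2) for the original multipliers, so $F[i]\le0$. Consequently,

$$0\le r\le2\mu_k\,y^k\circ b\le2\alpha\mu_k\rho_k\;y^k\circ\nabla\psi(-W_1).$$

Scale $(\alpha,\lambda,\nu,u,v,\beta_1,\dots,\beta_L)$ to have norm one. Then $\alpha\le1$, and the correspondingly scaled error tends to zero because $\mu_k\rho_k\to0$. A subsequential limit is a unit vector that satisfies (8), (A.1)–(A.3), and (9) with $\mu=0$, all at $(x^*,y^*)$. As in Theorem 2, the multipliers of inactive constraints vanish.

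Suppose that $\alpha=0$. Then (A.1) reads

$$\nabla g\,\lambda+\nabla h\,\nu-\sum_\ell\nabla W_\ell(\beta_\ell+u)-\nabla G\,v=0.$$

Only active gradients occur here, since $W_\ell[i]>0$ implies $F[i]>0$ and hence $\beta_\ell[i]=u[i]=0$. Linear independence gives $\lambda=0$, $\nu=0$, $v=0$, and $\beta_\ell=-u$ for every $\ell$. Now (A.3) forces $u=0$ and all $\beta_\ell=0$, which is impossible for a unit vector.

Thus $\alpha>0$, and division by $\alpha$ gives C-stationarity. The assertion on B-stationarity follows as in Theorem 2. ∎
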